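\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\prf}{\mathcal{P}}
\newcommand{\tA}{\tau_{\mathcal{A}}}
\newcommand{\tC}{\tau_{\mathcal{C}}}
\newcommand{\z}{\mathbf{0}}
\allowdisplaybreaks

\begin{document}

\title{Choosing Weights for Size Relationships \\ in Balanced Cyclic Proofs is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rowe and Brotherston showed that a cyclic proof of an entailment can certify that its consequent is never `larger' than its antecedent. They also showed that the certifying condition is decidable for proofs that are trace injective, finitely progressing, dynamic and balanced. The notion of size is an input to their procedure. In a termination argument, however, one is free to choose it, for instance by giving each data constructor a positive weight.

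We prove that their decidability theorem does not extend from \emph{checking} weights to \emph{finding} them. The existence of suitable integer weights is $\Sigma^0_1$-complete, even for proofs that meet all four restrictions under every choice of such weights, have trace width two, and contain just three cycles, each carrying one trace on either side. The problem stays undecidable if ordinal weights are allowed. For balanced proofs and integer weights, the lower bound is sharp in three respects. The problem is in polynomial time if antecedents have at most one trace value, it is decidable if no antecedent trace ends before the others, and it is decidable up to any multiplicative gap.
\end{abstract}

We work with the abstract cyclic entailment proofs of Rowe and Brotherston \cite{RB17,RB17b}, except that the amounts by which traces progress are left as unknowns.

\begin{definition}[Parametric Proofs]
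Let $\Sigma$ be a finite alphabet. A \emph{parametric pre-proof} $\prf$ is a finite directed graph of rule instances, with edges leading from conclusions to premises. Each node has finite sets of \emph{left-hand} (antecedent) and \emph{right-hand} (consequent) \emph{trace values}. Each edge has a set of \emph{trace pairs}, which join values at its source to values on the same side at its target. A trace pair may be labelled by a letter of $\Sigma$. A \emph{trace} is a sequence of values, and it \emph{follows} a path, which may be longer than the trace, if its consecutive values are trace pairs of the corresponding edges. We call $\prf$ a \emph{parametric proof} if each infinite path has a tail followed by a left-hand trace that meets infinitely many labels.
\end{definition}

\begin{definition}[Weightings]
A \emph{weighting} $w$ maps each letter to a non-zero ordinal. It is \emph{finite} if all its values are integers. The \emph{size} of a finite trace that meets the labels $f_1,\ldots,f_n$, in this order, is $w(f_n)+\cdots+w(f_1)$.
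\end{definition}

Giving the value $w(f)$ to the pairs labelled $f$, and $0$ to the others, turns $\prf$ into a cyclic proof $\prf_w$ in the sense of \cite{RB17}. We write $\#\vec\tau\in\Nat^\Sigma$ for the vector counting the labels met by a trace $\vec\tau$. Under a finite weighting, the size of $\vec\tau$ is the scalar product $w\cdot\#\vec\tau$.

Each proof comes with a root node, and with a left-hand value $\tA$ and a right-hand value $\tC$ at the root. It also comes with three finite tables, independent of $w$. These record which right-hand values are \emph{excluded} (realized by no model), which are \emph{ground} (of least possible size), and which pairs of values at an axiom are \emph{equated} (of the same size). Throughout, $\sim$ stands for either $<$ or $\leq$.

\begin{definition}[Admissible Weightings]
A \emph{challenge} is a path $\vec\nu_{1..n}$ from the root, together with a right-hand trace $\vec\tau_{1..n}$ from $\tC$ following it, such that $\vec\tau_n$ is not excluded and has no successor along any edge leaving $\vec\nu_n$. Its size is that of $\vec\tau$. A \emph{response} to it is a left-hand trace $\vec\rho_{1..k}$ from $\tA$ following $\vec\nu$, with $k\leq n$, such that either
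\begin{enumerate}[nosep,label=\roman*)]
\item $\vec\tau_n$ is ground; or
\item $\vec\nu_n$ is an axiom, $k=n$, and $\vec\rho_n$ is equated with $\vec\tau_n$.
\end{enumerate}
A weighting is \emph{$\sim$-admissible} if each challenge, of size $\beta$ say, has a response of some size $\alpha$ with $\beta\sim\alpha$.
\end{definition}

Thus $w$ is $\sim$-admissible exactly when $\tC\sim\tA$ holds in the trace value ordering that \cite{RB17} associates with $\prf_w$. A response is \emph{maximal} if it is not a proper prefix of another response to the same challenge. Extending a trace cannot reduce its size, so only maximal responses matter.

\begin{definition}[Restrictions on Proofs]
The \emph{trace width} of $\prf$ is the greatest number of trace values on one side of a node. A \emph{trace cycle} is a trace that goes along a non-trivial closed path and returns to its first value. We consider only those reachable by a trace from $\tA$ or $\tC$. The proof is:
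\begin{enumerate}[nosep,label=\roman*)]
\item \emph{trace injective} if no value has two predecessors along the same edge;
\item \emph{dynamic} if every trace cycle meets a label;
\item \emph{balanced} if $\#\vec\tau=\#\vec\tau'$ whenever $\vec\tau$ and $\vec\tau'$ are left-hand trace cycles along the same closed path.
\end{enumerate}
\end{definition}

If $\prf$ has these three properties then, for \emph{every} finite weighting, $\prf_w$ is trace injective, dynamic, balanced and finitely progressing in the sense of \cite{RB17}. The final result of that paper then decides whether any given finite weighting is admissible. We ask whether an admissible weighting exists, and show that this is undecidable (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Theorem~\ref{thm:upper} gives the matching decidable cases.

The automatic choice of a measure is an old concern of termination analysis \cite{DDF93}. The closest work we know is that of Avni and Kupferman \cite{AK14}, who fill in missing weights so that a containment between weighted automata holds, and do so in polynomial time for deterministic automata. For arbitrary nondeterministic automata, containment is undecidable even with no weight missing \cite{Krob94,ABK11}. That source of hardness is unavailable here, since each finite weighting can be checked. The existence of a linear interpretation for a rewrite system is also undecidable \cite{MMT24}, but there the unknown coefficients multiply one another, whereas our weights are only added and compared.

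Our hard instances will be proofs in an ordinary calculus of inductive definitions, with size measured by weighted height. We describe this calculus first.

\begin{definition}[Programs and Heights]
Regard $\Sigma$ as a set of constructors of positive arity, and add a constant $\z$. The \emph{height} of a closed term under a weighting $w$ is given by
\[
|\z|=0, \qquad |f(t_1,\ldots,t_n)|=\max(|t_1|,\ldots,|t_n|)+w(f).
\]
A \emph{program} is a finite list of clauses $R(s,t)\Leftarrow B$ for binary relation symbols. Either $B$ is empty and $s,t$ are closed, or $B$ is an atom $R'(x,y)$, the only variable of $s$ is $x$, and the only variable of $t$ is $y$. The symbols denote the least relations closed under the clauses.
\end{definition}

A model $m$ assigns finite or infinite trees to $x$ and $y$. The predicate $T$ is defined inductively by $T(\z)$ and $T(f(x_1,\ldots,x_n))\Leftarrow T(x_1),\ldots,T(x_n)$, so it holds of the finite trees.

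\begin{definition}[The Calculus of a Program]
Sequents have the form $\Gamma,B\vdash T(t)$, where $\Gamma$ is a list of $T$-atoms and $B$ is as above. The rules are the following, where $f$ may also be $\z$, with $n=0$:
\begin{gather*}
\frac{T(s),B\vdash T(t)\quad\text{for each clause } R(s,t)\Leftarrow B}{T(x),R(x,y)\vdash T(y)}\;(\mathsf{Case})
\\[0.6em]
\frac{\Gamma,T(s_1),\ldots,T(s_n),\Gamma',B\vdash T(t)}{\Gamma,T(f(s_1,\ldots,s_n)),\Gamma',B\vdash T(t)}\;(\mathsf{Left})
\\[0.6em]
\frac{\Gamma,B\vdash T(t_1)\quad\cdots\quad\Gamma,B\vdash T(t_n)}{\Gamma,B\vdash T(f(t_1,\ldots,t_n))}\;(\mathsf{Right})
\end{gather*}
The trace values are the occurrences of $T$-atoms. In $\mathsf{Left}$ and $\mathsf{Right}$, pairs labelled $f$ join the unfolded atom to the atoms for its arguments, and unlabelled pairs join the other $T$-atoms to their copies. In $\mathsf{Case}$, unlabelled pairs join $T(x)$ to $T(s)$ and $T(y)$ to $T(t)$. The consequent of an axiom $\Gamma,B\vdash T(\z)$ is ground. No values are excluded or equated.
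\end{definition}

The framework of \cite{RB17} asks for a function $\Theta(\tau,m)$, giving the size of a trace value in a model, with two properties. The \emph{descending counter-model} property says that a counter-model $m$ of a conclusion yields a counter-model $m'$ of some premise, such that
\begin{equation}\label{eq:descent}
\Theta(\tau',m')+\delta\leq\Theta(\tau,m)
\end{equation}
for each left-hand trace pair $(\tau,\tau')$ of value $\delta$. The \emph{descending model} property says the same for models of the antecedents of valid non-axiomatic rule instances. It also requires a right-hand value with a successor to continue into the chosen premise, with the opposite inequality. Every weighting provides such a function.

\begin{lemma}
For any weighting, let $\Theta$ send an occurrence of $T(t)$ and a model $m$ to $|m(t)|$ if $m(t)$ is finite, and be undefined otherwise. Then $\Theta$ has both descending properties, and ground values have the least size $0$.
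\end{lemma}
\begin{proof}
Axioms have no counter-models, and $|\z|=0$. Let $m$ satisfy the antecedent of any other conclusion. For $\mathsf{Case}$, choose a clause and a model $m'$ of its body with $m'(s)=m(x)$ and $m'(t)=m(y)$. For $\mathsf{Left}$ and $\mathsf{Right}$, take $m'=m$. For $\mathsf{Right}$, choose an infinite argument if there is one, and otherwise an argument of greatest height. In each case $m'$ satisfies the antecedent of the chosen premise, and \eqref{eq:descent} holds for all left-hand pairs. Moreover, $m'$ satisfies the consequent of the premise if and only if $m$ satisfies that of the conclusion, and then \eqref{eq:descent} is an equality for the right-hand pair.
\end{proof}

We now turn to the arithmetic problem that we shall encode. We want one construction to serve for both $<$ and $\leq$, so this problem must tolerate small errors.

\begin{definition}[Two-parameter Systems]
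A \emph{two-parameter system} is a finite set of strict inequalities $L>0$, where each $L$ is an integer linear combination of
\[
1,\quad\lambda_1,\quad\lambda_2,\quad k_i,\quad\lambda_1k_i,\quad\lambda_2k_i\qquad(1\leq i\leq n).
\]
It must include the inequalities $k_i>0$, $\;0<4\lambda_1<1$ and $0<4\lambda_2<1$. A \emph{solution} consists of integers $k_1,\ldots,k_n$ and real numbers $\lambda_1,\lambda_2$ satisfying all the inequalities.
\end{definition}

The next proof packs many multipliers into the digits of a single one. For integer parameters this device is due to Glivick\'y and Pudl\'ak \cite{GP17}, and it was developed further by Bogart, Goodrick, Nguyen and Woods \cite{BGNW19}. The additional work here is to manage with real parameters and strict inequalities.

\begin{lemma}\label{lem:arith}
From a system $E$ of integer polynomial equations of degree at most two, one can compute a two-parameter system that is solvable if and only if $E$ has a solution in positive integers. Its number of unknowns depends only on that of $E$.
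\end{lemma}
\begin{proof}
Let $E$ have unknowns $X_1,\ldots,X_{r-1}$, and write $\lambda,\mu$ for $\lambda_1,\lambda_2$. We add positive integer unknowns $X_r$, $p$, $Z_{ji}$ for $1\leq j\leq r$, and $H_{ji}$ for $0\leq j\leq r$, where $1\leq i\leq r$. We abbreviate $Z_{0i}=X_i$ and $H_{j,r+1}=0$. Besides the obligatory inequalities, we impose the following for all applicable indices:
\begin{enumerate}[label=(\alph*)]
\item $4\,|\lambda p-1|<\mu$;
\item $\mu H_{ji}<1$ and $2\,|\lambda H_{ji}-Z_{ji}-H_{j,i+1}|<\lambda$, for $j\geq0$;
\item $|\mu H_{01}-\lambda|<\mu$, and $|\mu H_{j1}-\lambda X_j|<\mu$ for $j\geq1$;
\item $X_i\leq X_r$, and $Z_{ji}<p$ for $j\geq0$;
\item the equations $E$, with each product $X_jX_i$ replaced by $Z_{ji}$.
\end{enumerate}
Between integers, $u\leq v$ can be written $v-u+1>0$, so this is a two-parameter system.

Suppose that $E$ has a solution. Let $X_r$ be its largest entry, take $p>\max(4,X_r^2)$, and put
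\[
Z_{ji}=X_jX_i\ \ (j\geq1),\qquad H_{ji}=\sum_{l=i}^{r}Z_{jl}\,p^{\,l-i+1},\qquad \lambda=\frac1p,\qquad \mu=\frac{\lambda}{H_{01}}.
\]
All the absolute values in (a)--(c) vanish, and $\mu H_{ji}\leq\mu H_{j1}\leq X_r/p<1$. The remaining conditions are immediate.

Conversely, take a solution of the system. Fix $j$ and $i$, and let $H=H_{ji}$ and $J=Z_{ji}+H_{j,i+1}$. By (b) we have $J/\lambda<H+\frac12$. Since $\lambda(H-pJ)=(\lambda H-J)-J(\lambda p-1)$, conditions (a) and (b) give
\[
|H-pJ|<\tfrac12+\bigl(H+\tfrac12\bigr)\tfrac{\mu}{4}<1.
\]
Hence $H=pJ$, and so $H_{j1}=\sum_{l=1}^rZ_{jl}\,p^l$ for all $j\geq0$. For $j\geq1$, conditions (c) and (d) give
\[
|H_{j1}-X_jH_{01}|=\tfrac1\mu\,\bigl|(\mu H_{j1}-\lambda X_j)-X_j(\mu H_{01}-\lambda)\bigr|<1+X_j\leq p.
\]
Both $H_{j1}$ and $H_{01}$ are multiples of $p$, so $H_{j1}=X_jH_{01}$. In particular $X_r^2p^r\leq X_rH_{01}=H_{r1}<p^{r+1}$. Every product $X_jX_i$ is therefore less than $p$. Comparing digits in base $p$ in the equation $H_{j1}=X_jH_{01}$ gives $Z_{ji}=X_jX_i$, and by (e) we have a solution of $E$.
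\end{proof}

It is known that a loop with a parametric increment multiplies the parameter by the number of iterations, and that this leads to Diophantine problems \cite{BIL09}. In a reachability question the number of iterations is chosen existentially, and can serve as an unknown. Admissibility instead quantifies over \emph{all} numbers of iterations, and in a balanced proof all left-hand trace cycles grow at the same rate.

We obtain an integer unknown from a response that \emph{stops} before a cycle is entered. This response wins on short paths, while one that goes round the cycle wins on long paths. The unknown is the number of laps at which the first hands over to the second.

\begin{lemma}[Handover]\label{lem:handover}
Let $0<\lambda<1$, let $\sigma$ and $\pi$ be real, and consider the inequalities
\begin{equation}\label{eq:handover}
\ell\lambda-\pi\;\sim\;\max(0,\ \ell-1+\lambda-\sigma)\qquad(\ell\in\Nat).
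\end{equation}
\begin{enumerate}[nosep,label=\roman*)]
\item If $\sigma$ is an integer and $\pi>\lambda\sigma$, then they all hold with $<$.
\item If $\pi\geq0$ and they all hold with $\leq$, then there is an integer $k$ such that $\pi-\lambda\sigma\geq\min(\lambda,1-\lambda)\,|\sigma-k|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $\ell\leq\sigma$, the left-hand side is negative. If $\ell\geq\sigma+1$, it is less than $\lambda+\lambda(\ell-1-\sigma)\leq\ell-1+\lambda-\sigma$.

(ii) Let $k=\lfloor\pi/\lambda\rfloor$ and $\eta=\pi-\lambda\sigma$. From $k\lambda\leq\pi$ we get $\lambda(k-\sigma)\leq\eta$. For $\ell=k+1$ the left-hand side of \eqref{eq:handover} is positive, so it is at most $k+\lambda-\sigma$. This rearranges to $(1-\lambda)(\sigma-k)\leq\eta$. Whatever the sign of $\sigma-k$, one of these two bounds gives the claim.
\end{proof}

A cycle thus bounds $\pi$ only from below. To bound it from above we use three cycles whose rates satisfy $\lambda_1+\lambda_2+2\lambda_3\geq1$, and require the same combination of the three values of $\pi$ to be little more than $\sigma$. All three lower bounds must then be nearly tight, which also forces $\sigma$ to be nearly an integer.

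\begin{definition}[The Linear Constraints]\label{def:constraints}
Let $S$ be a two-parameter system with $n$ integer unknowns. From now on $1\leq i\leq n$ and $1\leq j\leq3$. Let $\Sigma$ consist of a binary constructor $c$ and unary constructors $a$, $b_j$, $d_{ij}$, $e_i$, $g$ and $h$. For a positive real-valued function $w$ on $\Sigma$, put
\[
\lambda_j=\frac{w(b_j)}{w(a)},\quad \varepsilon=\frac{w(g)}{w(a)},\quad \sigma_i=\frac{w(h)-w(e_i)}{w(a)}-1,\quad \pi_{ij}=\frac{w(h)-w(d_{ij})}{w(a)}.
\]
For each inequality $L>0$ of $S$, let $\widehat L$ be obtained from $L$ by replacing the monomials $k_i$, $\lambda_1k_i$, $\lambda_2k_i$ with $\sigma_i$, $\pi_{i1}$, $\pi_{i2}$. Let $\|L\|$ be one more than the sum of the absolute values of its coefficients. The \emph{linear constraints} of $S$ are
\begin{gather}
4\lambda_1\leq1,\qquad4\lambda_2\leq1,\qquad2\lambda_3\leq1,\qquad1\leq\lambda_1+\lambda_2+2\lambda_3,\label{eq:C1}\\
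0\leq\sigma_i,\qquad0\leq\pi_{ij},\qquad\pi_{i1}+\pi_{i2}+2\pi_{i3}\leq\sigma_i+\varepsilon,\label{eq:C2}\\
3\|L\|\,\varepsilon\leq\widehat L.\label{eq:C3}
\end{gather}
\end{definition}

We write unary application by juxtaposition and let $c\,t$ abbreviate $c(\z,t)$, so that any word $u=f_1\ldots f_k$ over $\Sigma$ can be applied to a term. Then
\[
|u\z|=w(f_k)+\cdots+w(f_1)\qquad\text{and}\qquad|u\,t|=|t|+|u\z|.
\]
After multiplying by $w(a)$ and moving negative terms across, each linear constraint takes the form $|v\z|\leq|u\z|$ for some words $u$ and $v$. Its strict version becomes $|v\z|<|u\z|$. Let $(u_1,v_1),\ldots,(u_Q,v_Q)$ list these pairs of words, together with the pairs $(ff'f',\,f'f)$ for all $f,f'\in\Sigma$. The latter express the inequalities
\begin{equation}\label{eq:arch}
w(f)+w(f')\;\leq\;w(f')+w(f')+w(f).
\end{equation}
These hold strictly for every finite weighting. Their purpose is to control infinite ones.

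\begin{definition}[The Proof $\prf_S$]
The program of $S$ consists of the following clauses, where $1\leq q\leq Q$:
\begin{align*}
&R(c(h\z,\,b_jx),\ c(\z,y))\Leftarrow R_j(x,y)&&\text{(entry)}\\
&R_j(ax,\ b_jy)\Leftarrow R_j(x,y)&&\text{(loop)}\\
&R_j(e_i\z,\ d_{ij}\z)&&\text{(exit)}\\
&R(u_qha^q\z,\ v_qha^q\z)&&\text{(test)}
\end{align*}
The pre-proof $\prf_S$ has one $\mathsf{Case}$ node for each of the four relation symbols. The root is the node for $R$, and $\tA$ and $\tC$ are its atoms $T(x)$ and $T(y)$. In each premise of a $\mathsf{Case}$ node, apply $\mathsf{Left}$ to the leftmost $T$-atom whose argument is not a variable, for as long as there is one. Then apply $\mathsf{Right}$ for as long as possible. Each branch either ends in an axiom or arrives at a sequent $T(x),R_j(x,y)\vdash T(y)$. In the latter case its last edge is directed to the $\mathsf{Case}$ node for $R_j$.
\end{definition}

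No two clauses for the same symbol have first arguments with a common instance; for the tests, this is the purpose of the suffix $ha^q$. So $R$ is the graph of a partial function defined by structural recursion.

\begin{lemma}\label{lem:shape}
$\prf_S$ is a trace injective, dynamic and balanced parametric proof of trace width two. Its graph has exactly three simple cycles, none reachable from another, and each node on them has one trace value on either side.
\end{lemma}
\begin{proof}
All three rules are trace injective. A second left-hand value appears only when $c$ is unfolded. The first argument of $c$ is then $\z$ or $h\z$, and it is eliminated before the second is touched. So the width is two.

The only cycles come from the three loop clauses, and each consists of a $\mathsf{Case}$, a $\mathsf{Left}$ and a $\mathsf{Right}$ node. Each carries a single left-hand trace, which meets $a$ on every lap, and a single right-hand trace, which meets $b_j$. A path can leave a cycle only through an exit clause, and then ends in an axiom. It follows that $\prf_S$ is a proof and is dynamic. Two left-hand trace cycles along the same closed path coincide, so it is balanced.
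\end{proof}

The pairs in $R$ are those given by the tests, and the pairs
\[
\bigl(c(h\z,\,b_ja^\ell e_i\z),\ c(\z,\,b_j^\ell d_{ij}\z)\bigr)\qquad(\ell\in\Nat).
\]
For ordinals, $\gamma+\beta\sim\gamma+\alpha$ is equivalent to $\beta\sim\alpha$. Hence $|t|\sim|s|$ holds for all $(s,t)\in R$ if and only if, for all $q$, $i$, $j$ and $\ell$,
\begin{gather}
|v_q\z|\;\sim\;|u_q\z|,\label{eq:tests}\\
w(d_{ij})+w(b_j)\,\ell+w(c)\;\sim\;\max\bigl(w(h),\ w(e_i)+w(a)\,\ell+w(b_j)\bigr)+w(c).\label{eq:loops}
\end{gather}
For finite weightings, the trace value ordering captures this relationship exactly.

\begin{lemma}\label{lem:exact}
Every $\sim$-admissible weighting of $\prf_S$ satisfies \eqref{eq:tests} and \eqref{eq:loops}. Every finite weighting that satisfies them is $\sim$-admissible.
\end{lemma}
\begin{proof}
Each edge has exactly one right-hand trace pair. So the challenges correspond to the paths from the root to an axiom, and all of them end in a ground value. There are three kinds.
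\begin{description}[font=\normalfont]
\item[(Through a test $R(s,t)$):]
These paths share the complete unfolding of $s$. The challenges correspond to the branches of $t$, and their greatest size is $|t|$. The maximal responses to each of them correspond to the branches of $s$, and their greatest size is $|s|$. So they are all answered if and only if $|t|\sim|s|$, which is \eqref{eq:tests}.
\item[(Through entry $j$, then $\ell$ laps, then exit $i$):]
The challenge meets the labels $c\,b_j^\ell\,d_{ij}$. There are two maximal responses, meeting the labels $c\,h$ and $c\,b_j\,a^\ell e_i$. So the challenge is answered if and only if \eqref{eq:loops} holds.
\item[(Through an entry, then to the first argument of $c(\z,y)$):]
The challenge has size $w(c)$. It has a response of size $w(h)+w(c)$, which is strictly greater when $w$ is finite.\qedhere
\end{description}
\end{proof}

We can now prove the main result.

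\begin{theorem}[Correctness of the Encoding]\label{thm:main}
For every two-parameter system $S$, the following are equivalent:
\begin{enumerate}[nosep,label=\roman*)]
\item $S$ has a solution;
\item $\prf_S$ has a finite $<$-admissible weighting;
\item $\prf_S$ has a $\leq$-admissible weighting, finite or not;
\item under some weighting, $|t|\leq|s|$ for all $(s,t)\in R$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (iv) by Lemma~\ref{lem:exact}.
\begin{description}[font=\normalfont,listparindent=\parindent]
\item[(i) $\Rightarrow$ (ii):]
Take a solution $k_1,\ldots,k_n,\lambda_1,\lambda_2$. The inequalities of $S$ are strict, so we may assume that $\lambda_1$ and $\lambda_2$ are rational. Choose a rational $\varepsilon>0$ such that each $L$ has value greater than $4\|L\|\varepsilon$. Then choose a rational $\eta>0$ with $2\eta<\lambda_1+\lambda_2$ and $(2k_i+4)\eta<\varepsilon$ for all $i$. Put
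\[
\lambda_3=\tfrac12(1-\lambda_1-\lambda_2)+\eta,\qquad\sigma_i=k_i,\qquad\pi_{ij}=\lambda_jk_i+\eta.
\]
The constraints \eqref{eq:C1} hold strictly. So do \eqref{eq:C2}, since $\pi_{i1}+\pi_{i2}+2\pi_{i3}=k_i+(2k_i+4)\eta$. So do \eqref{eq:C3}, since $|\widehat L-L|\leq\|L\|\eta<\|L\|\varepsilon$.

These numbers arise from a positive rational function $w$ as in Definition~\ref{def:constraints}. Take $w(a)=w(c)=1$, $w(b_j)=\lambda_j$ and $w(g)=\varepsilon$. Let $w(h)$ be an integer exceeding all $\sigma_i+1$ and all $\pi_{ij}$, and put $w(e_i)=w(h)-\sigma_i-1$ and $w(d_{ij})=w(h)-\pi_{ij}$. Clearing denominators changes none of the ratios, and gives a finite weighting that satisfies \eqref{eq:tests} strictly.

For any finite weighting, subtracting $w(h)+w(c)$ from both sides of \eqref{eq:loops} and dividing by $w(a)$ turns it into \eqref{eq:handover} for the triple $(\lambda_j,\sigma_i,\pi_{ij})$. So \eqref{eq:loops} holds strictly by Lemma~\ref{lem:handover}(i), and the weighting is $<$-admissible by Lemma~\ref{lem:exact}.

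\item[(iv) $\Rightarrow$ (i):]
Let $w$ satisfy \eqref{eq:tests} and \eqref{eq:loops} with $\leq$. We first make $w$ finite. Suppose that the leading exponent in the Cantor normal form of some $w(f')$ were smaller than that of some $w(f)$. Then $w(f')+w(f')+w(f)=w(f)<w(f)+w(f')$, contrary to \eqref{eq:arch}. So all the weights have the same leading exponent $\gamma$. The map sending an ordinal below $\omega^{\gamma+1}$ to its coefficient of $\omega^\gamma$ preserves $+$, $\max$ and $\leq$. Composing $w$ with this map gives a finite weighting that still satisfies \eqref{eq:tests} and \eqref{eq:loops} with $\leq$.

For this finite weighting, the numbers of Definition~\ref{def:constraints} satisfy \eqref{eq:C1}--\eqref{eq:C3}, and each triple $(\lambda_j,\sigma_i,\pi_{ij})$ satisfies \eqref{eq:handover} with $\leq$. By \eqref{eq:C1} we have $0<\lambda_1,\lambda_2\leq\frac14\leq\lambda_3\leq\frac12$. By Lemma~\ref{lem:handover}(ii), each $\eta_{ij}=\pi_{ij}-\lambda_j\sigma_i$ is non-negative. On the other hand, \eqref{eq:C1} and \eqref{eq:C2} give
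\[
\eta_{i1}+\eta_{i2}+2\eta_{i3}\;\leq\;\sigma_i+\varepsilon-(\lambda_1+\lambda_2+2\lambda_3)\sigma_i\;\leq\;\varepsilon.
\]
Let $k_i$ be the integer that Lemma~\ref{lem:handover}(ii) provides for $j=3$. Then
\[
|\sigma_i-k_i|\leq4\eta_{i3}\leq2\varepsilon,\qquad
|\pi_{ij}-\lambda_jk_i|\leq\eta_{ij}+\lambda_j|\sigma_i-k_i|\leq2\varepsilon\quad(j=1,2).
\]
So at $k_1,\ldots,k_n,\lambda_1,\lambda_2$ each $L$ has value at least $\widehat L-2\|L\|\varepsilon$. By \eqref{eq:C3}, this is at least $\|L\|\varepsilon>0$.\qedhere
\end{description}
\end{proof}

The encoding uses a second left-hand trace value, a response that ends before another one does, and arbitrarily fine comparisons of size. We now show that, for balanced proofs and finite weightings, undecidability depends on all three. The second feature is the one modelled by the sink state of the antecedent automaton in \cite{RB17}, and the following condition rules it out.

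\begin{definition}[Level Proofs]
A parametric proof is \emph{level} if all the maximal responses to any one challenge have the same length.
\end{definition}

Recall that a \emph{linear set} consists of the vectors $v^0+m_1v^1+\cdots+m_rv^r$ with $m_1,\ldots,m_r\in\Nat$, for a fixed base $v^0$ and periods $v^1,\ldots,v^r$ with entries in $\Nat$. A \emph{semilinear set} is a finite union of linear sets. By Parikh's theorem \cite{Parikh66}, the vectors of letter counts of the words in a regular language form an effectively computable semilinear set.

\begin{lemma}\label{lem:semilinear}
For a balanced parametric proof, one can decide whether every challenge has a response. If so, one can compute a number $K$ and a semilinear set $\Lambda$ of tuples $(\beta,\alpha_1,\ldots,\alpha_K)$ of vectors in $\Nat^\Sigma$ with the following property. For every finite weighting $w$, the pairs $(w\cdot\beta,\ \max_k w\cdot\alpha_k)$ obtained from $\Lambda$ are exactly the pairs consisting of the size of a challenge and the greatest size of a response to it. If the proof is level, then the differences $\alpha_k-\alpha_1$ are bounded on $\Lambda$.
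\end{lemma}
\begin{proof}
We begin with the cycle removal argument of \cite{RB17}, applied to vectors. Let $C$ be the number of triples consisting of a node and two of its left-hand values, and let $D=\{-C,\ldots,C\}^\Sigma$. Take left-hand traces $\vec\rho$ and $\vec\rho'$ from $\tA$ that have equal length and follow the same path. If a triple occurs twice along them then, by balance, cutting out the segment between the two occurrences leaves $\#\vec\rho-\#\vec\rho'$ unchanged. We can repeat this until the length is at most $C$. Hence $\#\vec\rho-\#\vec\rho'\in D$.

Let $K=|D|+1$. Given a longest response $\vec\rho^1$ to some challenge, define the \emph{offset} of a response $\vec\rho$ of length $l$ to be $\#\vec\rho-\#\vec\rho^1_{1..l}\in D$. A \emph{cover} of the challenge is a tuple $(\vec\rho^1,\ldots,\vec\rho^K)$ of maximal responses in which $\vec\rho^1$ is a longest response and, for each maximal response $\vec\rho$, some $\vec\rho^k$ has the same offset as $\vec\rho$ and is at least as long. In that situation $\#\vec\rho\leq\#\vec\rho^k$ componentwise. So under every finite weighting, a cover contains a response of greatest size. Every challenge with a response has a cover: choose a longest maximal response for each offset that occurs, and pad with repetitions.

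Write a challenge and a tuple of left-hand traces as a word, with one track for the path and one for each trace, filling out short traces with blanks. Finite automata can check that the tracks form a challenge and responses to it, can compare traces by length and by the prefix order, and can compute offsets, since all the running differences lie in $D$. Quantifiers over further responses are handled by projection and complementation. So the challenges with no response form an effectively regular language, and we can test it for emptiness. The challenges paired with covers also form such a language.

Let $\Lambda$ be the set of tuples $(\#\vec\tau,\#\vec\rho^1,\ldots,\#\vec\rho^K)$ arising from this second language, where $\vec\tau$ is the right-hand trace. Each entry counts certain pairs of adjacent letters, so Parikh's theorem, applied to the words of adjacent pairs, shows that $\Lambda$ is effectively semilinear. In a level proof, $\alpha_k-\alpha_1$ is an offset and so lies in $D$.
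\end{proof}

In particular, the admissibility of a given finite weighting is expressed by a sentence of Presburger arithmetic, and so is decidable. Part (i) of the next theorem adapts to our setting the observation of \cite{AK14} that the deterministic case is a linear program.

\begin{theorem}[Decidable Cases]\label{thm:upper}
Let $\prf$ be a balanced parametric proof.
\begin{enumerate}[nosep,label=\roman*)]
\item If each node has at most one left-hand trace value, then the existence of a finite $\sim$-admissible weighting is decidable in polynomial time.
\item If $\prf$ is level, then the existence of such a weighting is decidable.
\item Given a rational $\theta>0$, one can either compute a finite $\leq$-admissible weighting, or correctly report that no finite weighting gives every challenge a response of at least $1+\theta$ times its size.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Form a graph whose vertices consist of a node, a right-hand value at that node, and a bit saying whether the left-hand trace from $\tA$ is still running. Its edges follow the right-hand trace pairs. The \emph{cost} of an edge is the weight gained by the left-hand trace minus the weight gained by the right-hand one, which is a linear form in $w$. Challenges correspond to the paths from the initial vertex to certain final vertices. Delete the vertices that lie on no such path; if none remain, every weighting is admissible.

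Whether a challenge has a response depends only on its final vertex, and we reject if some challenge has none. Otherwise a finite weighting is admissible if and only if all these paths have cost at least $\zeta$, where $\zeta=0$ for $\leq$ and $\zeta=1$ for $<$. This holds if and only if there are numbers $\phi(v)$ such that $\phi\leq0$ at the initial vertex, $\phi\geq\zeta$ at the final vertices, and $\phi(v')\leq\phi(v)+\mathrm{cost}(v,v')$ on each edge. In one direction, sum along a path. In the other, there can be no negative cycle, and we let $\phi(v)$ be the least cost of reaching $v$.

Together with $w\geq1$, these conditions form a linear program in $w$ and $\phi$, whose feasibility is decidable in polynomial time \cite{Kh79}. A rational solution remains a solution when multiplied by a common denominator.

(ii) Apply Lemma~\ref{lem:semilinear}, rejecting if some challenge has no response. Consider one linear set of $\Lambda$, with base $(\beta^0,\alpha^0_1,\ldots,\alpha^0_K)$ and periods $(\beta^l,\alpha^l_1,\ldots,\alpha^l_K)$ for $l\geq1$. The differences $\alpha_k-\alpha_1$ are bounded, so $\alpha^l_k=\alpha^l_1$ in each period. Therefore $w\cdot\beta\sim\max_kw\cdot\alpha_k$ holds throughout this linear set if and only if
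\[
w\cdot\beta^0\sim\max_k\,w\cdot\alpha^0_k\qquad\text{and}\qquad w\cdot\beta^l\leq w\cdot\alpha^l_1\ \text{ for all }l\geq1.
\]
So the admissible finite weightings are defined by a Boolean combination of linear inequalities, whose solvability in positive integers is decidable.

(iii) Again we may assume that every challenge has a response. Choose an integer $M\geq1$ such that $\kappa=1+1/M$ satisfies $\kappa^2\leq1+\theta$. Enlarge $\Lambda$ to a set $\Lambda^+$ by letting the coefficients of the periods range over $\{0,\ldots,M\}$ and all real numbers above $M$. Consider the statement that some positive real vector $w$ satisfies $\kappa\,w\cdot\beta\leq\max_kw\cdot\alpha_k$ throughout $\Lambda^+$. This is a first-order sentence over the ordered field of real numbers, so its truth is decidable \cite{Tarski51}.

Suppose it is true. Take a rational vector lying componentwise between $w$ and $\kappa w$, and clear denominators. The result is a finite $\leq$-admissible weighting, so we can find one by enumeration.

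It remains to see that the sentence is true if some finite weighting $w$ achieves the factor $1+\theta$. Given a point $(\beta,\alpha_1,\ldots,\alpha_K)$ of $\Lambda^+$, round its coefficients down. This gives a point $(\beta',\alpha'_1,\ldots,\alpha'_K)$ of $\Lambda$ with $\beta\leq\kappa\beta'$ and $\alpha'_k\leq\alpha_k$. Hence
\[
\kappa\,w\cdot\beta\;\leq\;(1+\theta)\,w\cdot\beta'\;\leq\;\max_k\,w\cdot\alpha'_k\;\leq\;\max_k\,w\cdot\alpha_k.\qedhere
\]
\end{proof}

\begin{remark}
Balance cannot be dropped from part (ii). Modify $\prf_S$ by never applying $\mathsf{Left}$ to $T(\z)$, and letting $\mathsf{Case}$ carry such atoms along as context. Every left-hand trace then extends to the end of every path, so the proof is level. The sizes of challenges and of maximal responses are unchanged, so Theorem~\ref{thm:main} still holds.
\end{remark}

By part (i), the trace width in our final statement is the least possible for finite weightings. We do not know whether fewer than three cycles would suffice.

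\begin{corollary}\label{cor:main}
There is a fixed alphabet $\Sigma$ for which the following hold, for each ${\sim}\in\{<,\leq\}$. Consider the trace injective, dynamic and balanced parametric proofs over $\Sigma$ that have trace width two and exactly three simple cycles, each carrying one trace on either side.
\begin{enumerate}[nosep,label=\roman*)]
\item The existence of a finite $\sim$-admissible weighting is $\Sigma^0_1$-complete.
\item The existence of an ordinal-valued $\sim$-admissible weighting is undecidable.
\item No computable function of the number of nodes bounds the weights that are needed when a finite $\sim$-admissible weighting exists.
\end{enumerate}
\end{corollary}
\begin{proof}
Every recursively enumerable set of positive integers is Diophantine \cite{Mat93}, and extra unknowns reduce the degree of the equations to two. So there is a fixed system $E$ of degree at most two such that the set of $N$ for which $E\cup\{X_1=N\}$ is solvable in positive integers is $\Sigma^0_1$-complete. Apply Lemma~\ref{lem:arith} to these systems. The resulting two-parameter systems $S$ all have the same number of unknowns, so the proofs $\prf_S$ share one alphabet. Lemma~\ref{lem:shape} and Theorem~\ref{thm:main} now give hardness in (i) and (ii).

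For membership in (i), enumerate the finite weightings and check each one, using \cite{RB17} or Lemma~\ref{lem:semilinear}. A computable bound would make this search finite, which proves (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABK11}
S.~Almagor, U.~Boker and O.~Kupferman.
What's decidable about weighted automata?
In \emph{ATVA}, 2011.

\bibitem{AK14}
G.~Avni and O.~Kupferman.
Parameterized weighted containment.
\emph{ACM Transactions on Computational Logic} 16(1), 2015.

\bibitem{BGNW19}
T.~Bogart, J.~Goodrick, D.~Nguyen and K.~Woods.
Parametric Presburger arithmetic: complexity of counting and quantifier elimination.
\emph{Mathematical Logic Quarterly} 65, 2019. arXiv:1802.00974.

\bibitem{BIL09}
M.~Bozga, R.~Iosif and Y.~Lakhnech.
Flat parametric counter automata.
\emph{Fundamenta Informaticae} 91, 2009.

\bibitem{DDF93}
S.~Decorte, D.~De~Schreye and M.~Fabris.
Automatic inference of norms: a missing link in automatic termination analysis.
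In \emph{ILPS}, 1993.

\bibitem{GP17}
P.~Glivick\'y and P.~Pudl\'ak.
A wild model of linear arithmetic and discretely ordered modules.
\emph{Mathematical Logic Quarterly} 63, 2017.

\bibitem{Kh79}
L.~G.~Khachiyan.
A polynomial algorithm in linear programming.
\emph{Soviet Mathematics Doklady} 20, 1979.

\bibitem{Krob94}
D.~Krob.
The equality problem for rational series with multiplicities in the tropical semiring is undecidable.
\emph{International Journal of Algebra and Computation} 4, 1994.

\bibitem{Mat93}
Yu.~V.~Matiyasevich.
\emph{Hilbert's Tenth Problem}.
MIT Press, 1993.

\bibitem{MMT24}
F.~Mitterwallner, A.~Middeldorp and R.~Thiemann.
Linear termination is undecidable.
In \emph{LICS}, 2024.

\bibitem{Parikh66}
R.~J.~Parikh.
On context-free languages.
\emph{Journal of the ACM} 13, 1966.

\bibitem{RB17}
R.~N.~S.~Rowe and J.~Brotherston.
Size relationships in abstract cyclic entailment systems.
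arXiv:1702.03981, 2017.

\bibitem{RB17b}
R.~N.~S.~Rowe and J.~Brotherston.
Realizability in cyclic proof: extracting ordering information for infinite descent.
In \emph{TABLEAUX}, 2017.

\bibitem{Tarski51}
A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\end{thebibliography}

\end{document}
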